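\documentclass[12pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CT}{\mathcal C_T}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\textbf{Inverse-Fisher Width: A Dimension-Free H\'ajek--Le Cam Theorem for Every Norm}}
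\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The H\'ajek--Le Cam theorem says that, in fixed dimension and in the large-sample limit, no estimator is locally more accurate than a Gaussian vector with inverse Fisher covariance. We prove a finite-sample version that holds in every dimension and every norm, with the sharp constant:
\[
\inf_{\widehat\theta}\sup_{\theta}\E_\theta\|\widehat\theta-\theta\|_T\ \ge\ (1-\varepsilon)\,w_{G^{-1}}(T).
\]
Here $T$ is the dual unit ball of the norm and $w_{G^{-1}}(T)$ is its inverse-Fisher width. The error $\varepsilon$ is explicit, does not depend on the norm, and contains no dimensional factor. It is small when $G$ nearly bounds the Fisher and empirical Fisher matrices, the score satisfies a Lindeberg condition, and the parameter set is not too small. The data may be dependent. Neither local asymptotic normality nor a second derivative of the likelihood is assumed.

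The proof rests on two comparisons in convex order. A vector martingale with small jumps is dominated by a Gaussian vector of almost the same scale. If a score is dominated by $N(0,G)$, then the corresponding centered error dominates $N(0,G^{-1})$.

For $n$ independent observations and $d$ parameters, $\varepsilon\to0$ if $n\gg d$ for subgaussian scores, and if $n\gg d\log d$ for bounded leverage, where the logarithm is necessary. Matching upper bounds give the exact local minimax risk, in every norm, for mean parameters of exponential families and for $p\times p$ Gaussian covariance matrices with $n\gg p$.
\end{abstract}

\section{Introduction}

\subsection{From the primal--inverse pair to an efficiency bound}

Let $G$ be the Fisher information of a sample. Any seminorm on $\R^d$ can be written as $\|x\|_T=\max_{t\in T}\langle t,x\rangle$ for a compact symmetric convex set $T$. Ky \cite{ky} studies the Fisher and inverse-Fisher widths
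\[
w_G(T)=\E\|G^{1/2}g\|_T,\qquad w_{G^{-1}}(T)=\E\|G^{-1/2}g\|_T,\qquad g\sim N(0,I_d),
\]
and proves that $w_G(T)w_{G^{-1}}(T)\ge w(T)^2$, where $w(T)=\E\|g\|_T$. The first width is the size of a Gaussian model of the score. The second is the size of a Gaussian model of an efficient estimation error. This reading comes from limit theorems in fixed dimension, and \cite{ky} notes that its results do not characterize minimax risk.

We ask whether the inverse-Fisher width is a lower bound on the actual risk at a finite sample size. For squared Euclidean loss, the van Trees inequality gives the corresponding Gaussian bound. It controls only the covariance of the error, which says little about a general norm. For instance, a vector with covariance $I_d$ may have supremum norm $1$, while $\E\|g\|_\infty\sim\sqrt{2\log d}$. The H\'ajek--Le Cam theorem covers all norms, but it approximates the whole experiment by a Gaussian shift. Such an approximation can fail in high dimension even when accurate estimation is possible.

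We show that the Gaussian bound does not need this approximation. It is enough to bound convex functions of the score from above. That one-sided estimate can be proved with no dimensional loss, and it can be converted into a lower bound for convex functions of the error. The conversion takes $G$ to $G^{-1}$ with constant one.

\subsection{Related work}

\noindent\textbf{Asymptotic efficiency.}
The convolution and local asymptotic minimax theorems are due to H\'ajek and Le Cam \cite{hajek70,hajek72,lecam}. Work in growing dimension has concentrated on quadratic expansions of the log-likelihood. These require control of higher derivatives and typically $n\gg d^2$ or more \cite{portnoy,spokoiny}. Our hypotheses concern only the law of the score at each parameter value separately.

\medskip
\noindent\textbf{Finite-sample lower bounds.}
The van Trees inequality \cite{vantrees,gilllevit,gassiat} gives sharp constants for quadratic loss, and we use its integration by parts. It has entropic and $L_p$ variants \cite{aras,young}. Packing and volume arguments apply to many other norms, up to constant or logarithmic factors \cite{mawu,cai}.

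\medskip
\noindent\textbf{Widths of non-Gaussian vectors.}
The closest earlier result is due to Pathak and Zhivotovskiy \cite{pz}. They show that $\E\|X\|_T\ge c\,w(T)$, with a universal constant $c$, if the Kullback--Leibler divergence between any two translates of $X$ is at most their squared distance. Applied to a Bayesian estimation error, this gives a lower bound of order $w_{G^{-1}}(T)$ for models with a quadratic Kullback--Leibler bound. In the other direction, subgaussian vectors are dominated in convex order by a universal multiple of $g$ \cite{vanhandel}. An efficiency theorem needs the constant one, which these comparisons do not provide. Our argument uses neither majorizing measures nor finiteness of divergences.

\medskip
\noindent\textbf{Convex order and martingales.}
Pointwise bounds on the Hessian of a log-density give sharp Gaussian comparisons \cite{caffarelli,harge}. Gaussian domination is also known for continuous martingales with bounded quadratic variation \cite{eldanlehec}, and martingale embeddings yield high-dimensional central limit theorems \cite{emz}. We treat jumps directly, by Lindeberg's replacement scheme. The weights $1/3$ and $2/3$ in Definition~\ref{def:defect} are those of Delyon's scalar exponential inequality \cite{delyon}. The proof of Lemma~\ref{lem:jump} uses the crossing criterion of Karlin and Novikoff \cite{karlin}. The use of the score along a heat flow goes back to Stam \cite{stam}.

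\subsection{Main contributions}

\begin{enumerate}
\item \textbf{A dimension-free efficiency bound.}
Theorem~\ref{thm:main} bounds the minimax risk from below by $(1-\varepsilon)w_{G^{-1}}(T)$. One prior works for all norms and all Lipschitz convex losses. Theorem~\ref{thm:converse} gives a high-probability form.

\item \textbf{Gaussian domination of martingales.}
A martingale in $\R^d$ with jumps at most $\lambda\le1/2$ and weighted quadratic variation at most $I_d$ is dominated in convex order by $\sqrt{1+4\lambda}\,g$. Theorem~\ref{thm:mart} also allows both hypotheses to fail slightly.

\item \textbf{Inversion of the score.}
Theorem~\ref{thm:invert} is a Cram\'er--Rao inequality in convex order. Theorem~\ref{thm:product} extends the product inequality of \cite{ky} to non-Gaussian vectors, for which the optimal constant is $1/2$.

\item \textbf{Exact minimax risks.}
Section~\ref{sec:apps} gives sample sizes at which $\varepsilon\to0$, together with matching upper bounds. An example shows that the population Fisher matrix alone does not imply the bound.
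\end{enumerate}

\section{Scores and the Gaussian Defect}

\subsection{Definitions and basic properties}

The vector $g$ is always standard Gaussian and independent of all other variables, and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes universal constants. The set $T\ne\{0\}$ is compact, convex and symmetric. Its radius satisfies
\begin{equation}\label{eq:radius}
b(T):=\max_{t\in T}|t|\le\sqrt{\pi/2}\;w(T),
\end{equation}
because $w(T)\ge\E|\langle t,g\rangle|$ for each $t\in T$.

Let $\CT$ be the class of convex functions $\phi:\R^d\to\R$ with $|\phi(x)-\phi(y)|\le\|x-y\|_T$. Their gradients lie in $T$ almost everywhere. The class is closed under translations, under averages, and under $\phi\mapsto c\,\phi(\cdot/c)$ for $c>0$.

We write $X\cx X'$ if $\E\phi(X)\le\E\phi(X')$ for every convex $\phi:\R^d\to\R$. By monotone approximation, it suffices to test Lipschitz convex functions.

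\begin{definition}[Gaussian defect]\label{def:defect}
For square-integrable martingale differences $\zeta_1,\dots,\zeta_N$ in $\R^d$, put
\[
V:=\frac13\sum_i\zeta_i\zeta_i^\top+\frac23\sum_i\E_{i-1}\,\zeta_i\zeta_i^\top,
\]
where $\E_{i-1}$ is conditional expectation given the past. For $\lambda>0$, the \emph{Gaussian defect} of a centered square-integrable vector $S$ is
\[
D_\lambda(S):=\inf\Bigl\{\E\bigl(\|V\|_{\op}-1\bigr)_++\sum_i\E|\zeta_i|^2\one_{\{|\zeta_i|>\lambda\}}\Bigr\}.
\]
The infimum is over all finite martingale difference sequences, on any filtered space, whose sum has the law of $S$.
\end{definition}

For a whitened score, one admissible choice is the sequence of whitened conditional scores of the successive observations. The two sums in $V$ are then the whitened empirical and conditional Fisher matrices. This choice is available for dependent and adaptively collected data.

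\begin{lemma}[Basic properties]\label{lem:basic}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\|A\|_{\op}\le1$, then $D_\lambda(AS)\le D_\lambda(S)$.
\item If $S=\sum_i\zeta_i$ has independent centered summands and $\Cov S\preceq I_d$, then
\[
D_\lambda(S)\le\frac13\,\E\Bigl\|\sum_i\zeta_i\zeta_i^\top-\Cov S\Bigr\|_{\op}+\sum_i\E|\zeta_i|^2\one_{\{|\zeta_i|>\lambda\}}.
\]
\item $D_\lambda(g)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), replace $\zeta_i$ by $A\zeta_i$. In (ii) we have $V=\Cov S+\frac13(\sum_i\zeta_i\zeta_i^\top-\Cov S)$. For (iii), apply (ii) to $N$ independent $N(0,I_d/N)$ summands and let $N\to\infty$.
\end{proof}

For $\Sigma\succeq0$, write $\phi_\Sigma(x):=\E\phi(x+\Sigma^{1/2}g)$.

\begin{lemma}[Gaussian smoothing]\label{lem:smooth}
Let $\phi\in\CT$, $\sigma>0$, $\Sigma\succeq\sigma^2I_d$ and $B\succeq0$. Then, at every point,
\begin{enumerate}[label=\textup{(\roman*)}]
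\item $\nabla^2\phi_\Sigma\succeq0$ and $\Tr\nabla^2\phi_\Sigma\le w(T)/\sigma$;
\item $0\le\phi_{\Sigma+B}-\phi_\Sigma\le\|B\|_{\op}\,w(T)/(2\sigma)$;
\item $\phi_{\Sigma+B}-\phi_\Sigma\ge\frac12e^{-\Tr B/(4\sigma^2)}\Tr(B\nabla^2\phi_\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\psi:=\phi_{\Sigma-\sigma^2I_d}\in\CT$, so that $\phi_\Sigma=\psi_{\sigma^2I_d}$ is smooth and convex. Gaussian integration by parts gives
\[
\Tr\nabla^2\phi_\Sigma(x)=\sigma^{-1}\E\langle g,\nabla\psi(x+\sigma g)\rangle\le w(T)/\sigma .
\]
This proves (i). Let $H:=\Tr(B\nabla^2\phi_\Sigma)$. By the heat equation,
\begin{equation}\label{eq:heat}
\phi_{\Sigma+B}(x)-\phi_\Sigma(x)=\frac12\int_0^1\E H\bigl(x+\sqrt t\,B^{1/2}g\bigr)\,dt .
\end{equation}
Since $0\le H\le\|B\|_{\op}w(T)/\sigma$, part (ii) follows.

The function $H$ is the convolution of the nonnegative measure $\Tr(B\nabla^2\psi)$ with the $N(0,\sigma^2I_d)$ density. Because $\cosh\ge1$, every translate of this density, and hence $H$, satisfies
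\[
\tfrac12\bigl(H(x+z)+H(x-z)\bigr)\ge e^{-|z|^2/(2\sigma^2)}H(x).
\]
Insert this in \eqref{eq:heat}, using the symmetry of $g$. Jensen's inequality in $(t,g)$ gives (iii).
\end{proof}

\subsection{The score of an estimation error}

\begin{definition}[Weak score]
Let $X$ have a density on $\R^d$. An integrable vector $S$ on the same probability space is a \emph{weak score} of $X$ if
\[
\E\langle S,F(X)\rangle=\E\dv F(X)
\]
for every bounded Lipschitz map $F:\R^d\to\R^d$.
\end{definition}

For example, $GX\sim N(0,G)$ is a weak score of $X\sim N(0,G^{-1})$. If $S$ is a weak score of $X$ and $A$ is invertible, then $A^{-\top}S$ is a weak score of $AX+m$ for every $m\in\R^d$.

\begin{definition}[Regular model]
Let $\Theta\subset\R^d$ be nonempty, closed and convex. Let $p_\theta(y)$ be probability densities with respect to a $\sigma$-finite measure, defined for $\theta$ in an open neighborhood of $\Theta$. The model is \emph{regular} if $\theta\mapsto p_\theta(y)$ is continuously differentiable for every $y$, and the score $s_\theta:=\nabla_\theta\log p_\theta(Y)$ satisfies
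\[
\E_\theta s_\theta=0\quad(\theta\in\Theta),\qquad\sup_{\theta\in\Theta}\E_\theta|s_\theta|^2<\infty .
\]
Its minimax risk is $\mathcal R_T(\Theta):=\inf_{\widehat\theta}\sup_{\theta\in\Theta}\E_\theta\|\widehat\theta(Y)-\theta\|_T$.
\end{definition}

Here $Y$ is the entire data set, including any randomization used by the estimator.

\begin{lemma}[Integration by parts]\label{lem:vt}
Consider a regular model, and let $\Pi$ be the Euclidean projection onto $\Theta$. Let $\xi\sim N(\theta_0,\tau^2I_d)$ and, given $\xi$, draw $Y$ from $p_{\Pi\xi}$. For every estimator, $X:=\widehat\theta(Y)-\xi$ has the weak score
\[
S:=-\tau^{-2}(\xi-\theta_0)+\Pi'(\xi)^\top s_{\Pi\xi},
\]
where the Jacobian $\Pi'(\xi)$ exists and has operator norm at most one almost surely.
\end{lemma}

\begin{proof}
The claim about $\Pi'$ is Rademacher's theorem, since $\Pi$ is $1$-Lipschitz. Let $\pi$ be the density of $\xi$. The joint density $q(\xi,y)=\pi(\xi)p_{\Pi\xi}(y)$ is locally Lipschitz in $\xi$, and $X$ has a density conditionally on $Y$. The gradient of $p_\theta(y)$ vanishes where $p_\theta(y)=0$, so $\nabla_\xi q=Sq$ almost everywhere.

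Since $\E|S|<\infty$, both $q(\cdot,y)$ and its gradient are integrable for almost every $y$. For such $y$, the divergence of $\xi\mapsto F(\widehat\theta(y)-\xi)q(\xi,y)$ integrates to zero. Expand the divergence and integrate over $y$.
\end{proof}

\section{A Gaussian Upper Bound for Scores}

We follow a martingale while holding a reserve of Gaussian covariance. Each jump is paid for by removing part of the reserve. The next lemma makes this possible without a third-order remainder.

\begin{lemma}[One jump]\label{lem:jump}
Let $0<\rho\le1/4$ and $c:=(1+2\rho)/3$. Suppose that $\Sigma\succ0$ and $\Sigma-c\,vv^\top\succeq\rho^{-1}vv^\top$. Then, for every $\phi\in\CT$ and $x\in\R^d$,
\[
\phi_{\Sigma-c\,vv^\top}(x+v)\le\phi_\Sigma(x)+\langle\nabla\phi_\Sigma(x),v\rangle+\frac13\,v^\top\nabla^2\phi_\Sigma(x)\,v .
\]
\end{lemma}

\begin{proof}
Put $s:=1/\rho$ and $a:=s+c$. The function $U(y):=\phi_{\Sigma-a\,vv^\top}(x+yv)$ is convex and Lipschitz on $\R$. Let $\gamma_a$ be the $N(0,a)$ density. The left side of the inequality is $\int Uf_1$ and the right side is $\int Uf_2$, where
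\[
f_1(y):=\gamma_s(y-1),\qquad f_2(y):=\gamma_a(y)\Bigl(1+\frac ya+\frac{y^2-a}{3a^2}\Bigr).
\]
Both functions have integral one and first moment one. Completing the square,
\[
f_2(y)=\frac{\gamma_a(y)}3\Bigl[\Bigl(\frac ya+\frac32\Bigr)^2+\beta\Bigr],\qquad\beta:=\frac34-\frac1a\ge\frac34-\rho>0 .
\]
The second derivative of $z\mapsto\log(z^2+\beta)$ is $2(\beta-z^2)/(z^2+\beta)^2\ge-1/(4\beta)$. Also,
\[
4\beta c\ge\tfrac13(3-4\rho)(1+2\rho)\ge1 .
\]
Therefore
\[
\Bigl(\log\frac{f_2}{f_1}\Bigr)''\ge\frac1s-\frac1a-\frac1{4\beta a^2}\ge\frac c{sa}-\frac c{a^2}>0 .
\]
Since $\int f_1=\int f_2$, it follows that $f_2-f_1$ is negative on a bounded interval $(y_1,y_2)$ and nonnegative outside it.

Let $\ell$ be the affine function that agrees with $U$ at $y_1$ and $y_2$. By convexity, $(U-\ell)(f_2-f_1)\ge0$ everywhere. The moment identities give $\int\ell(f_2-f_1)=0$, and hence $\int U(f_2-f_1)\ge0$.
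\end{proof}

\begin{theorem}[Gaussian domination of martingales]\label{thm:mart}
Let $S$ be centered and square-integrable, and let $0<\lambda\le1/2$. For every $\phi\in\CT$ and $\sigma>0$,
\begin{equation}\label{eq:mart}
\E\phi(S+\sigma g)\le\E\phi\bigl(\sqrt{1+4\lambda+\sigma^2}\,g\bigr)+\frac{(1+\lambda)D_\lambda(S)}{2\sigma}\,w(T).
\end{equation}
\end{theorem}

\begin{proof}
Fix a sequence $(\zeta_i)$ as in Definition~\ref{def:defect}, with partial sums $M_i$. Write $w=w(T)$ and set
\[
c:=\frac{1+\lambda}3,\qquad v_i:=\zeta_i\one_{\{|\zeta_i|\le\lambda\}},\qquad B_i:=2c\,\E_{i-1}v_iv_i^\top .
\]
Define
\begin{gather*}
Q_i:=\sum_{j\le i}\bigl(c\,v_jv_j^\top+B_j\bigr),\qquad A_i:=\max\{1+\lambda,\|Q_i\|_{\op}\},\\
\Sigma_i:=(A_i+3\lambda+\sigma^2)I_d-Q_i .
\end{gather*}
Then $\Sigma_0=(1+4\lambda+\sigma^2)I_d$ and $\Sigma_i\succeq(3\lambda+\sigma^2)I_d$. The sequence $A_i$ is nondecreasing. Since $Q_N\preceq(1+\lambda)V$,
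\begin{equation}\label{eq:AN}
A_N-A_0\le(1+\lambda)(\|V\|_{\op}-1)_+ .
\end{equation}

Fix $i$, and put $x:=M_{i-1}$ and $\Gamma:=\Sigma_{i-1}-B_i$. Both are determined by the past. We have $\|c\,v_iv_i^\top+B_i\|_{\op}\le(1+\lambda)\lambda^2\le\lambda$, so
\begin{equation}\label{eq:reserve}
\Gamma-c\,v_iv_i^\top\succeq(2\lambda+\sigma^2)I_d\succeq\frac2\lambda\,v_iv_i^\top .
\end{equation}
We claim that
\begin{equation}\label{eq:step}
\begin{aligned}
\phi_{\Gamma-c\,v_iv_i^\top}(x+\zeta_i)\le{}&\phi_\Gamma(x)+\langle\nabla\phi_\Gamma(x),\zeta_i\rangle+\frac13\,v_i^\top\nabla^2\phi_\Gamma(x)v_i\\
&+\frac w{2\sigma}\,|\zeta_i|^2\one_{\{|\zeta_i|>\lambda\}} .
\end{aligned}
\end{equation}
If $|\zeta_i|\le\lambda$, this is Lemma~\ref{lem:jump} with $\rho=\lambda/2$. Otherwise $v_i=0$, and it follows from Taylor's formula and Lemma~\ref{lem:smooth}(i).

Apply $\E_{i-1}$ to \eqref{eq:step}. The linear term vanishes, and the quadratic term becomes
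\[
\frac{\Tr(B_i\nabla^2\phi_\Gamma(x))}{2(1+\lambda)}\le\frac12e^{-\lambda/8}\Tr(B_i\nabla^2\phi_\Gamma(x))\le\phi_{\Sigma_{i-1}}(x)-\phi_\Gamma(x).
\]
The last step is Lemma~\ref{lem:smooth}(iii), applied with $\Gamma\succeq2\lambda I_d$ and $\Tr B_i\le\lambda^2$.

Finally, $\Sigma_i=\Gamma-c\,v_iv_i^\top+(A_i-A_{i-1})I_d$. By \eqref{eq:reserve} and Lemma~\ref{lem:smooth}(ii), the last summand increases the smoothed function by at most $(A_i-A_{i-1})w/(2\sigma)$. We obtain
\[
\E\phi_{\Sigma_i}(M_i)\le\E\phi_{\Sigma_{i-1}}(M_{i-1})+\frac w{2\sigma}\,\E\Bigl[A_i-A_{i-1}+|\zeta_i|^2\one_{\{|\zeta_i|>\lambda\}}\Bigr].
\]
Sum over $i$, and use \eqref{eq:AN} and $\phi_{\Sigma_N}\ge\phi_{\sigma^2I_d}$. Taking the infimum over $(\zeta_i)$ proves \eqref{eq:mart}.
\end{proof}

\begin{corollary}[Convex order and expected norms]\label{cor:upper}
Let $0<\lambda\le1/2$. If $D_\lambda(S)=0$, then $S\cx\sqrt{1+4\lambda}\,g$. In general,
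\[
\E\|S\|_T\le\Bigl(1+2\lambda+\tfrac54D_\lambda(S)^{2/3}\Bigr)w(T).
\]
\end{corollary}

\begin{proof}
Jensen's inequality gives $\E\phi(S)\le\E\phi(S+\sigma g)$. In \eqref{eq:mart}, let $\sigma\downarrow0$ if $D_\lambda(S)=0$, and take $\sigma=D_\lambda(S)^{1/3}$ otherwise.
\end{proof}

\section{Primal--Inverse Inequalities for Random Vectors}

\subsection{A Cram\'er--Rao inequality in convex order}

\begin{lemma}[Interpolation]\label{lem:interp}
Let $X$ be integrable with weak score $S$, and let $\phi\in\CT$. Assume that $\E X=0$ or that $\phi$ is even. Put
\[
e(\rho):=\E\phi\bigl(\rho S+\sqrt{1-\rho^2}\,g\bigr)-\E\phi(g).
\]
Then, for every $0<\rho_0<1$,
\[
\E\phi(X)-\E\phi(g)\ge-\rho_0\,w(T)-\int_{\rho_0}^1\frac{e(\rho)}{\rho^2}\,d\rho .
\]
\end{lemma}

\begin{proof}
For $0<\rho<1$, let $f_\rho(x):=\E\phi(\rho x+\sqrt{1-\rho^2}\,g)$. This function is convex, has a bounded Lipschitz gradient, and satisfies the Ornstein--Uhlenbeck equation
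\[
\rho\,\partial_\rho f_\rho(x)=\langle x,\nabla f_\rho(x)\rangle-\Tr\nabla^2f_\rho(x).
\]
Set $u(\rho):=\E f_\rho(X)-\E\phi(g)$. Since $X$ is integrable, we may differentiate under the expectation. The weak score identity and the convexity of $f_\rho$ give\[
\rho\,u'(\rho)=\E\langle X-S,\nabla f_\rho(X)\rangle\ge\E f_\rho(X)-\E f_\rho(S)=u(\rho)-e(\rho).
\]
Thus $(u/\rho)'\ge-e/\rho^2$.

Either hypothesis implies $\E f_\rho(X)\ge f_\rho(0)$. Hence
\[
u(\rho_0)\ge-\Bigl(1-\sqrt{1-\rho_0^2}\Bigr)w(T)\ge-\rho_0^2\,w(T).
\]
Integrate from $\rho_0$ to $1$, noting that $u(\rho)\to\E\phi(X)-\E\phi(g)$ as $\rho\uparrow1$.
\end{proof}

\begin{theorem}[Inversion of the score]\label{thm:invert}
Let $X$ be integrable with weak score $S$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $\eta\ge0$ and that, for all $\psi\in\CT$ and $\sigma>0$,
\begin{equation}\label{eq:hyp}
\E\psi(S+\sigma g)\le\E\psi\bigl(\sqrt{1+\sigma^2}\,g\bigr)+\frac\eta\sigma\,w(T).
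\end{equation}
If $\phi\in\CT$, and either $\E X=0$ or $\phi$ is even, then
\[
\E\phi(X)\ge\E\phi(g)-\frac\pi2\,\eta\,w(T).
\]
\item For every $G\succ0$,
\[
S\cx G^{1/2}g\quad\Longrightarrow\quad G^{-1/2}g\cx X-\E X .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For any $\phi\in\CT$, apply \eqref{eq:hyp} with $\psi=\phi(\rho\,\cdot)/\rho$ and $\sigma=\sqrt{1-\rho^2}/\rho$. This gives
\begin{equation}\label{eq:erho}
\E\phi\bigl(\rho S+\sqrt{1-\rho^2}\,g\bigr)-\E\phi(g)\le\frac{\eta\,\rho^2}{\sqrt{1-\rho^2}}\,w(T).
\end{equation}
Lemma~\ref{lem:interp} with $\rho_0\downarrow0$ proves (i).

For (ii), the vector $G^{-1/2}S$ is a weak score of $G^{1/2}(X-\E X)$. It satisfies \eqref{eq:hyp} with $\eta=0$ for every $T$, so (i) applies to every Lipschitz convex function.
\end{proof}

\subsection{The product inequality without Gaussianity}

A cruder interpolation needs no hypothesis on the law of the score.

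\begin{theorem}[Product inequality]\label{thm:product}
If $S$ is a weak score of $X$ and $\E\|X\|_T<\infty$, then
\[
\E\|X\|_T\cdot\E\|S\|_T\ge\tfrac12\,w(T)^2 .
\]
No larger constant is valid in all dimensions.
\end{theorem}

\begin{proof}
Let $\phi=\|\cdot\|_T$ and $F(t):=\E\phi_{tI_d}(X)$. Since $\nabla\phi_{tI_d}\in T$,
\[
F'(t)=\tfrac12\E\Tr\nabla^2\phi_{tI_d}(X)=\tfrac12\E\langle S,\nabla\phi_{tI_d}(X)\rangle\le\tfrac12\E\|S\|_T .
\]
The function $\phi_{tI_d}$ is even and convex, so $F(t)\ge\sqrt t\,w(T)$. Therefore $\E\|X\|_T\ge\sqrt t\,w(T)-\frac t2\E\|S\|_T$ for all $t>0$. Optimizing over $t$ gives the inequality.

For sharpness, take the supremum norm, let $X$ have independent coordinates with density $\frac12e^{-|x|}$, and let $S_j=\operatorname{sign}X_j$. The left side is $\sum_{j\le d}1/j\sim\log d$, while $w(T)^2\sim2\log d$.
\end{proof}

\begin{remark}[Comparison with the Gaussian case]
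For $X\sim N(0,G^{-1})$ and $S=GX$, the left side is $w_{G^{-1}}(T)w_G(T)$, and the constant improves to one by \cite{ky}. For any regular model on $\R^d$, Theorem~\ref{thm:product} and Lemma~\ref{lem:vt} with $\tau\to\infty$ give
\[
\mathcal R_T(\R^d)\ge\frac{w(T)^2}{2\sup_\theta\E_\theta\|s_\theta\|_T}.
\]
\end{remark}

\section{The Efficiency Bound}

\subsection{Expected loss}

Consider a regular model. Fix $G\succ0$, $\theta_0\in\Theta$, $\tau>0$ and $0<\lambda\le1/2$. Let $Z\sim N(0,G^{-1})$, and let $\dist_G$ be the distance in the norm $\|h\|_G:=|G^{1/2}h|$. Define
\begin{equation}\label{eq:eps}
\varepsilon:=2\lambda+\sup_{\theta\in\Theta}D_\lambda(G^{-1/2}s_\theta)+\frac1{2\tau^2}+3\,\E\dist_G(\theta_0+\tau Z,\Theta).
\end{equation}
The first two terms concern the score. The last two are small when $\Theta$ essentially contains a Gaussian cloud much wider than the efficient error.

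Let $\vartheta$ be the point of $\Theta$ nearest to $\theta_0+\tau Z$ in $\|\cdot\|_G$. Given $\vartheta$, draw $Y$ from $p_\vartheta$. This prior does not depend on the loss.

\begin{theorem}[Dimension-free H\'ajek--Le Cam theorem]\label{thm:main}
For every estimator $\widehat\theta$, every $T$, and every even $\phi\in\CT$,
\begin{equation}\label{eq:main}
\E\phi(\widehat\theta-\vartheta)\ge\E\phi(Z)-\varepsilon\,w_{G^{-1}}(T).
\end{equation}
In particular,
\[
\mathcal R_T(\Theta)\ge(1-\varepsilon)\,w_{G^{-1}}(T).
\]
If $\widehat\theta$ is integrable and the error $\widehat\theta-\vartheta$ is centered at its mean, then \eqref{eq:main} holds for every $\phi\in\CT$.
\end{theorem}

\begin{proof}
The change of parameter $\theta\mapsto G^{1/2}\theta$ replaces $s_\theta$ by $G^{-1/2}s_\theta$ and $T$ by $G^{-1/2}T$. We may therefore assume that $G=I_d$. Write $w=w(T)$ and $D=\sup_\theta D_\lambda(s_\theta)$.

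We may also assume that $\widehat\theta$ is integrable. Indeed, if $\phi$ is even and the risk is finite, then the risks of $\widehat\theta\one_{\{|\widehat\theta|\le k\}}$ converge to it by dominated convergence.

Take $\xi$, $X$ and $S$ from Lemma~\ref{lem:vt}, so that $\vartheta=\Pi\xi$. Conditionally on $\xi$, the vector $S$ is the constant $-\tau^{-2}(\xi-\theta_0)$ plus a linear contraction of $s_\vartheta$. By Lemma~\ref{lem:basic}(i), that contraction has defect at most $D$. Apply Theorem~\ref{thm:mart} conditionally on $\xi$, to a translate of $\psi\in\CT$, and average over $\xi$. Since $\tau^{-2}(\xi-\theta_0)\sim N(0,\tau^{-2}I_d)$, we get
\[
\E\psi(S+\sigma g)\le\E\psi\bigl(\sqrt{a^2+\sigma^2}\,g\bigr)+\frac{(1+\lambda)D}{2\sigma}\,w,\qquad a^2:=1+4\lambda+\tau^{-2}.
\]
Replace $\psi$ by $a\psi(\cdot/a)$ and $\sigma$ by $a\sigma$, and use $1+\lambda\le a^2$. We conclude that
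\begin{equation}\label{eq:scaled}
S/a\text{ is a weak score of }aX\text{ and satisfies \eqref{eq:hyp} with }\eta=D/2 .
\end{equation}

For even $\phi$, Theorem~\ref{thm:invert}(i) applied to $a\phi(\cdot/a)$ yields
\[
\E\phi(X)\ge\E\phi(g/a)-\frac{\pi D}{4a}\,w\ge\E\phi(g)-\Bigl(2\lambda+\frac1{2\tau^2}+D\Bigr)w ,
\]
where we used $1-1/a\le(a^2-1)/2$. The same bound holds for $X-\E X$ and every $\phi\in\CT$.

It remains to pass from $X$ to $\widehat\theta-\vartheta=X+(\xi-\vartheta)$. By \eqref{eq:radius},
\begin{equation}\label{eq:boundary}
\E\|\xi-\vartheta\|_T\le\sqrt{\pi/2}\;w\,\E\dist(\xi,\Theta).
\end{equation}
Centering at most doubles this quantity, and $2\sqrt{\pi/2}\le3$.
\end{proof}

\begin{remark}[Sharpness]
Let $Y=F(\theta)+\text{standard Gaussian noise}$, where $F:\R^d\to\R^m$ is continuously differentiable and $F'(\theta)^\top F'(\theta)\preceq G$. The defect vanishes by Lemma~\ref{lem:basic}(i) and (iii). Letting $\lambda\downarrow0$ and $\tau\to\infty$ gives $\mathcal R_T(\R^d)\ge w_{G^{-1}}(T)$ with no error term. Equality holds for $F(\theta)=G^{1/2}\theta$.
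\end{remark}

\subsection{A high-probability bound}

Suppose that the width of $G^{-1/2}T$ is large compared with its radius, so that $\|Z\|_T$ concentrates. The lower bound then describes the typical error of every estimator.

\begin{theorem}[Strong converse]\label{thm:converse}
In the setting of Theorem~\ref{thm:main}, for every estimator and every $0<\alpha<1/4$,
\[
\PP\Bigl(\|\widehat\theta-\vartheta\|_T\le(1-4\alpha)\,w_{G^{-1}}(T)\Bigr)\le\frac C{\alpha^3}\Bigl(\varepsilon+\frac{b(G^{-1/2}T)}{w_{G^{-1}}(T)}\Bigr).
\]
\end{theorem}

\begin{proof}
By whitening and truncation, assume that $G=I_d$ and that $\widehat\theta$ is integrable. Rescale $T$ so that $w(T)=1$, and write $b=b(T)\le\sqrt{\pi/2}$. We may assume that $\varepsilon\le\alpha$. Let $X':=aX$ and $S':=S/a$ be as in \eqref{eq:scaled}. Define
\[
\chi(x):=\min\bigl\{1,\ (1-\alpha-\|x\|_T)_+/\alpha\bigr\},\qquad q:=\E\chi(X').
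\]

Suppose that $q>0$, and let $\widetilde\E$ be expectation with respect to the density $\chi(X')/q$. Then $\widetilde\E\|X'\|_T\le1-\alpha$. Applying the weak score identity to $\chi F$ shows that
\[
\widetilde S:=S'-\nabla\chi(X')/\chi(X')
\]
is a weak score of $X'$ under the new law. Here we used that $\nabla\chi=0$ almost everywhere on $\{\chi=0\}$. Since $\alpha\nabla\chi\in T$, we have $\widetilde\E\|\widetilde S-S'\|_T\le b^2/(\alpha q)$.

The Gaussian Poincar\'e inequality gives $\E(\|g\|_T-1)_+\le b/2$. Apply \eqref{eq:erho} to $S'$ and to $(\|\cdot\|_T-1)_+\in\CT$. Because $\chi\le1$, we obtain
\[
\widetilde\E\bigl\|\rho\widetilde S+\sqrt{1-\rho^2}\,g\bigr\|_T-1\le\frac1q\Bigl(\frac b2+\frac{b^2}\alpha+\frac{D\rho^2}{2\sqrt{1-\rho^2}}\Bigr).
\]
Now use Lemma~\ref{lem:interp} under the new law, with $\phi=\|\cdot\|_T$ and $\rho_0=\alpha/2$:
\[
-\alpha\ge-\frac\alpha2-\frac1q\Bigl(\frac b\alpha+\frac{2b^2}{\alpha^2}+\frac{\pi D}4\Bigr).
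\]
Hence $\PP(\|X'\|_T\le1-2\alpha)\le q\le C\alpha^{-3}(b+D)$. This also holds if $q=0$.

Finally, $a\le1+\varepsilon\le1+\alpha$. If $\|\widehat\theta-\vartheta\|_T\le1-4\alpha$ and $\|\xi-\vartheta\|_T\le\alpha$, then $\|X'\|_T\le(1+\alpha)(1-3\alpha)\le1-2\alpha$. By \eqref{eq:boundary} and Markov's inequality, $\PP(\|\xi-\vartheta\|_T>\alpha)\le\varepsilon/\alpha$.
\end{proof}

\begin{remark}[Scope]
H\'ajek's convolution theorem writes a limiting error as $Z$ plus an independent term, and the classical minimax bound covers all bowl-shaped losses. Our conclusion is an approximate convex order, which is weaker. Exact convex order corresponds to a remainder with conditional mean zero given $Z$ \cite{strassen}. We also do not claim that every regular model attains the bound. Two classes that do are treated next.
\end{remark}

\section{Sample Sizes and Exact Minimax Risks}\label{sec:apps}

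\subsection{Independent observations}

In this subsection $G$ denotes information per observation. Consider a sequence of regular models, each consisting of $n$ independent observations with centered scores $s_{\theta,1},\dots,s_{\theta,n}$. The quantities $d$, $G$, $\theta_0$ and $r$ may depend on $n$. Assume that
\begin{equation}\label{eq:ball}
\begin{gathered}
\Theta=\{\theta:\|\theta-\theta_0\|_G\le r\},\qquad nr^2/d\to\infty,\\
\frac1n\sum_i\Cov_\theta(s_{\theta,i})\preceq G\quad\text{for all }\theta\in\Theta .
\end{gathered}
\end{equation}
Put $z_i:=G^{-1/2}s_{\theta,i}$.

\begin{corollary}[Sample-size regimes]\label{cor:regimes}
Assume \eqref{eq:ball}. Suppose that, for a fixed $K$, one of the following holds uniformly in $i$ and $\theta\in\Theta$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E e^{\langle u,z_i\rangle}\le e^{K^2|u|^2/2}$ for all $u$, and $n/d\to\infty$;
\item $|z_i|^2\le K^2d$ almost surely, and $n/(d\log2d)\to\infty$;
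\item $\E|z_i|^4\le K^4d^2$, and $n/d^2\to\infty$.
\end{enumerate}
Then, uniformly over all $T$,
\[
\mathcal R_T(\Theta)\ge(1-o(1))\,\frac{w_{G^{-1}}(T)}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with the matrix $nG$. Appendix~\ref{app:verify} shows that the second and fourth terms of \eqref{eq:eps} tend to zero for fixed $\lambda$ and $\tau$. Then let $\lambda\downarrow0$ and $\tau\to\infty$.
\end{proof}

The moment bound in (c) is condition (FR3) of \cite{ky}, imposed throughout $\Theta$. The Hessian condition (FR2) is not needed. The scale $\sqrt{d/n}$ for the radius cannot be lowered, since the constant estimator $\theta_0$ has risk $r$ in the Fisher norm.

The next example shows that the logarithm in (b), and hence the empirical Fisher term in the defect, cannot be removed.

\begin{proposition}[Failure at $n\asymp d\log d$]\label{prop:sharp}
For every $\alpha>0$ there are $K,c>0$ and a sequence of regular models on $\R^d$, $d\to\infty$, with the following properties. There are $n\sim c\,d\log d$ independent observations, the total Fisher information is identically $nG$, and $|z_i|^2\le K^2d$. For the supremum norm,
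\[
\mathcal R_T(\R^d)\le\alpha\,\frac{w_{G^{-1}}(T)}{\sqrt n}.
\]
\end{proposition}

\begin{proof}
Fix $h\ge2$. Let $U(x)=x^4$ for $|x|\le h$ and $U(x)=h^4+4h^3(|x|-h)$ otherwise, and let $f$ be the density proportional to $e^{-U}$. We have $|x|-1\le U(x)\le x^4$ and $\int e^{-U}\ge1$. The location information therefore satisfies $J=\int U''f\le12\int x^2f\le C$, uniformly in $h$.

Observe each coordinate of $\theta$ exactly $m:=\lceil2h^{-4}\log d\rceil$ times, with independent additive noise of density $f$. Then $n=md$, $G=(J/d)I_d$ and $|z_i|^2\le16h^6d/J$. Moreover,
\[
\frac{w_{G^{-1}}(T)}{\sqrt n}=\frac{\E\|g\|_\infty}{\sqrt{mJ}}\longrightarrow\frac{h^2}{\sqrt J}.
\]

For $|x|\ge h$ we have $U(x)\ge h^3|x|$. Thus, for $t\ge h$, a noise variable exceeds $t$ in absolute value with probability at most $\frac14e^{-h^3t}$. A median of $m$ copies does so with probability at most $2^m(\frac14e^{-h^3t})^{m/2}=e^{-mh^3t/2}$. The coordinatewise median therefore has risk at most
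\[
h+d\int_h^\infty e^{-mh^3t/2}\,dt\le h+1 .
\]
Choose $h$ so that $(h+1)\sqrt J/h^2<\alpha$, and take $d$ large.
\end{proof}

\subsection{Matching upper bounds}

The martingale comparison also bounds the risk of any estimator whose error is linear in the score.

\begin{corollary}[Exponential families]\label{cor:expfam}
In Corollary~\ref{cor:regimes}, suppose that the observations are i.i.d.\ from a regular minimal exponential family, parametrized by its mean $\theta=\E_\theta t(Y_1)$. Suppose also that its Fisher matrix satisfies $G(\theta)\succeq(1-\eta_n)G$ on $\Theta$, where $\eta_n\to0$. Then, uniformly over all $T$,
\[
\mathcal R_T(\Theta)=(1+o(1))\,\frac{w_{G^{-1}}(T)}{\sqrt n},
\]
and the sample mean $\bar t$ attains this risk.
\end{corollary}

\begin{proof}
In mean coordinates, $s_{\theta,i}=G(\theta)(t(Y_i)-\theta)$. With $M:=n^{-1/2}\sum_iz_i$, this gives
\[
\sqrt n\,(\bar t-\theta)=\frac{G^{-1/2}AM}{1-\eta_n},\qquad A:=(1-\eta_n)\,G^{1/2}G(\theta)^{-1}G^{1/2}.
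\]
Since $\|A\|_{\op}\le1$, Lemma~\ref{lem:basic}(i) and Appendix~\ref{app:verify} give $\sup_\theta D_\lambda(AM)\to0$ for each $\lambda$. Corollary~\ref{cor:upper}, applied to $G^{-1/2}T$, proves the upper bound. The lower bound is Corollary~\ref{cor:regimes}.
\end{proof}

The martingale in Definition~\ref{def:defect} need not reveal a whole observation at each step. A finer filtration can allow far more parameters than observations. Let $W$ be a symmetric $p\times p$ matrix with independent entries on and above the diagonal, distributed as $N(0,2)$ on the diagonal and $N(0,1)$ off it.

\begin{corollary}[Covariance matrices in every norm]\label{cor:cov}
Let $Y_1,\dots,Y_n$ be i.i.d.\ $N(0,\Sigma)$ in $\R^p$, and let
\[
\Theta=\{\Sigma=\Sigma^\top:\|\Sigma-I_p\|_{\op}\le\eta_n\},\qquad\eta_n\to0,\qquad n\eta_n^2/p\to\infty .
\]
Then, uniformly over all norms $\|\cdot\|$ on symmetric matrices,
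\[
\inf_{\widehat\Sigma}\sup_{\Sigma\in\Theta}\E_\Sigma\|\widehat\Sigma-\Sigma\|=(1+o(1))\,\frac{\E\|W\|}{\sqrt n},
\]
and the sample covariance attains this risk.
\end{corollary}

\begin{proof}
Give the symmetric matrices the inner product $\frac12\Tr(HH')$, for which $W$ is standard Gaussian. Let $\Xi$ be the $p\times n$ standard Gaussian matrix with columns $\Sigma^{-1/2}Y_i$, and put $M:=(\Xi\Xi^\top-nI_p)/\sqrt n$. Appendix~\ref{app:verify} shows that $D_\lambda(M)\le C\sqrt{p/n}$ for every $\lambda>0$.

The score is $\sqrt n\,\Sigma^{-1/2}M\Sigma^{-1/2}$. Let $G$ be $n(1-\eta_n)^{-2}$ times the identity. The whitened score is then a linear contraction of $M$, and $Z$ has the law of $(1-\eta_n)W/\sqrt n$. By Appendix~\ref{app:verify}, the last term of \eqref{eq:eps} tends to zero for fixed $\tau$. Theorem~\ref{thm:main} gives the lower bound.

The error of the sample covariance is $\Sigma^{1/2}M\Sigma^{1/2}/\sqrt n$. This is $(1+\eta_n)/\sqrt n$ times a linear contraction of $M$, so Corollary~\ref{cor:upper} gives the upper bound.
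\end{proof}

\begin{remark}[Beyond Gaussian approximation]
A suitable $\eta_n$ exists whenever $n/p\to\infty$, although there are $p(p+1)/2$ parameters. As $p\to\infty$, the minimax risk is $(2+o(1))\sqrt{p/n}$ in operator norm and $(2+o(1))\sqrt{(\log p)/n}$ in the entrywise maximum norm. For $n\ll p^3$, the total variation distance between $M$ and $W$ tends to one \cite{bder}. In the range $p\ll n\ll p^3$, the inverse-Fisher width therefore gives the exact risk in every norm although the score is asymptotically singular with respect to its Gaussian model.
\end{remark}

\appendix

\section{Verification of the error terms}\label{app:verify}

The parameters $\lambda$ and $\tau$ are fixed throughout. The scalar and Gaussian concentration inequalities used below can be found in \cite{vershynin}.

\paragraph{(i) The defect for independent observations.}
Let $M=n^{-1/2}\sum_iz_i$. By Lemma~\ref{lem:basic}(ii), $D_\lambda(M)\le E_n+L_n$, where
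\[
E_n:=\E\Bigl\|\frac1n\sum_i\bigl(z_iz_i^\top-\E z_iz_i^\top\bigr)\Bigr\|_{\op},\qquad
L_n:=\frac1n\sum_i\E|z_i|^2\one_{\{|z_i|>\lambda\sqrt n\}} .
\]
We show that both tend to zero, uniformly in $\theta$.

In case (a), each $\langle z_i,u\rangle^2$ with $|u|=1$ has subexponential norm at most $CK^2$. Bernstein's inequality and a union bound over a $1/4$-net of the sphere, of size at most $9^d$, give
\[
E_n\le CK^2\bigl(\sqrt{d/n}+d/n\bigr)\to0 .
\]
The same net gives $\PP\bigl(|z_i|>CK(\sqrt d+t)\bigr)\le e^{-t^2}$. Since $d=o(n)$, integrating this tail shows that $L_n\to0$.

In case (b), $L_n=0$ for large $n$. The matrix Bernstein inequality \cite[Theorem~6.1.1]{tropp} states that independent centered symmetric $d\times d$ matrices with $\|H_i\|_{\op}\le R$ and $\|\sum_i\E H_i^2\|_{\op}\le v$ satisfy
\[
\E\Bigl\|\sum_iH_i\Bigr\|_{\op}\le\sqrt{2v\log2d}+\tfrac13R\log2d .
\]
For $H_i=(z_iz_i^\top-\E z_iz_i^\top)/n$, we may take $R=v=K^2d/n$. Thus $E_n\to0$.

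In case (c), bound the operator norm by the Frobenius norm. Independence gives $E_n^2\le K^4d^2/n$, and Markov's inequality gives $L_n\le K^4d^2/(\lambda^2n)$.

\paragraph{(ii) The boundary term for Fisher balls.}
For the matrix $nG$, the expected distance in \eqref{eq:eps} is $\E(\tau|g|-R)_+$, where $R:=r\sqrt n$. For large $n$ we have $R\ge2\tau\sqrt d$. Since $\PP(|g|>\sqrt d+t)\le e^{-t^2/2}$,
\[
\E(\tau|g|-R)_+\le\tau\int_{R/(2\tau)}^\infty e^{-t^2/2}\,dt\longrightarrow0 .
\]

\paragraph{(iii) Covariance matrices.}
Assume that $p\le n$. Let $(\Xi_t)_{0\le t\le1}$ be a $p\times n$ matrix of independent Brownian motions, and put $M_t:=(\Xi_t\Xi_t^\top-ntI_p)/\sqrt n$. This is a martingale, and $M_1$ has the law of $M$. For symmetric $H$, It\^o's formula shows that $\frac12\Tr(HM_t)$ has total quadratic variation
\[
\frac1n\int_0^1\|H\Xi_t\|_F^2\,dt\le\frac{\Tr H^2}2\cdot\frac2n\int_0^1\|\Xi_t\|_{\op}^2\,dt .
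\]
The quadratic variation operator $Q$ therefore has norm at most $\frac2n\int_0^1\|\Xi_t\|_{\op}^2dt$. By Jensen's inequality for the measure $2t\,dt$ and Brownian scaling,
\[
\E(\|Q\|_{\op}-1)_+\le\E\bigl(\|\Xi_1\|_{\op}^2/n-1\bigr)_+\le C\sqrt{p/n}.
\]
The last step uses $\PP(\|\Xi_1\|_{\op}>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$.

Now fix $n$ and $p$, and let $\zeta_i:=M_{i/N}-M_{(i-1)/N}$. Then $\E|\zeta_i|^4=O(N^{-2})$, so the Lindeberg sum tends to zero as $N\to\infty$. Each of $\sum_i\zeta_i\zeta_i^\top$ and $\sum_i\E_{i-1}\zeta_i\zeta_i^\top$ differs from $Q$ by a sum of $N$ martingale differences with second moments $O(N^{-2})$. Hence $V\to Q$ in $L^2$, and $D_\lambda(M)\le C\sqrt{p/n}$.

For the boundary term, take $\theta_0=I_p$. The distance vanishes when $\tau\|W\|_{\op}\le\eta_n\sqrt n$, and it never exceeds $\tau(\frac12\Tr W^2)^{1/2}$. We have $\E\frac12\Tr W^2\le p^2$ and $\PP(\|W\|_{\op}>2\sqrt p+t)\le2e^{-t^2/4}$. For large $n$, the Cauchy--Schwarz inequality gives
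\[
\E\dist_G(I_p+\tau Z,\Theta)\le\sqrt2\,\tau p\,\exp\Bigl(-\frac{n\eta_n^2}{32\tau^2}\Bigr),
\]
which tends to zero because $n\eta_n^2/p\to\infty$.

\end{document}
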